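# No finite set of rates beats bits: the worst-case price of source-channel separation in networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

Separate source and channel coding is suboptimal in networks when the two layers exchange bits. We ask whether another interface can do better. An interface here is any pair of regions, one for sources and one for networks, that lie in a finite-dimensional space, respect time-sharing, and intersect only when communication is possible. For finite-alphabet memoryless sources and networks, we find the least bandwidth factor that such an interface must lose to joint coding *in the worst case*. Suppose that independent sources are each observed at one node and that the most widely demanded one has $L$ fidelity criteria. Then the factor is exactly $L$, and bits attain it. If a source may be spread over two nodes, no finite factor is possible, even for lossless transmission over two-user multiple-access channels. When input-weight constraints are allowed, the broadcast and multiple-access conclusions already hold for binary alphabets.

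## I. INTRODUCTION

Shannon's separation theorem [1] summarizes a source by one number and a channel by another. Agarwal, Sahai and Mitter [2], [3] explained this by a reduction: given common randomness, any system that delivers an i.i.d. source within distortion $D$ can carry bits at every rate below $R(D)$. They observed that the inner layer of a point-to-point system could therefore offer a distortion guarantee in place of reliable bits. They also suggested that their viewpoint might be useful in networks, and wondered whether the usual layering is special. Without common randomness their reduction fails [4]. This paper takes up the question for networks, with common randomness free: which interface between the layers is best, and how much does it lose?

Bits are known to lose something, both in multiple access [5] and in broadcast [6]. A natural response has been to enlarge the interface. One can add a common message [7], or let the inner layer deliver sums over a finite field [8]. One can compare regions whose coordinates are not the rates of delivered messages [9], [10]. Pradhan, Choi and Ramchandran [11] proposed bipartite graphs, described by a few exponents that do not determine the graph. A counterexample to any one proposal leaves open the possibility that a few more rates would give a general separation theorem.

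The closest positive results are those of Agarwal, Mitter and Sahai [12] and of Tian, Chen, Diggavi and Shamai [13]. They show that bits are optimal for independent unicast sources over general networks. The latter paper also proves optimality for networks of point-to-point links, and approximate optimality for multicast at several distortion levels. We know of no earlier lower bound that applies to all finite-dimensional interfaces. The question resembles that of finite generating sets for multipartite entanglement [14].

Section II defines an interface by two requirements: compatibility with time-sharing, and soundness. Its coordinates need not be computable or have any physical meaning. Section III determines the best worst-case bandwidth penalty of a finite-dimensional interface for every pattern of demands. *In this sense, no finite-dimensional interface improves on bits. An exact separation theorem valid for all sources and networks of a pattern exists only where bits already provide one.* Section IV treats binary alphabets and lossless multiple access. It also shows that exact separation for binary symmetric broadcast needs one dimension for every channel.

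The upper bound is time-sharing applied to the reduction of [2], [3], [12]. The contribution is the converse. We take matched sources and channels that differ only in a scale, such as packet length. Finite dimension forces an interface to confuse two very different scales, and joint coding across those scales has almost no advantage. The importance of effective block length in distributed coding is familiar from [15], [16].

## II. NOTATION AND DEFINITIONS

**Notation:** All alphabets are finite and logarithms are binary. The binary entropy function is $h$. We write $[m]=\{1,\ldots,m\}$ and $X_E=(X_i)_{i\in E}$. Standard facts on types, rate-distortion and Slepian-Wolf coding are as in [17].

**Patterns:** Fix a finite set of nodes. A *session* has a nonempty set of *observers* and one or more disjoint nonempty sets of nodes called *audiences*. The members of an audience will share a fidelity criterion. If a session has only one observer, we exclude the vacuous audience consisting of that observer alone.

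A *pattern* $\mathcal T$ is a finite nonempty list of sessions. Put $L(\mathcal T)=\infty$ if some session has at least two observers. Otherwise, let $L(\mathcal T)$ be the largest number of audiences in a session. Multiple unicast has $L=1$, and broadcast to $L$ receivers with individual criteria has index $L$.

**Problems:** A *problem* of the pattern gives each session an i.i.d. source with one component for each observer. Components of one source may be dependent, but different sessions are independent. Each audience is given a reproduction alphabet, a level $D$, and a finite nonnegative distortion measure $d$. The arguments of $d$ are the session's whole source letter and a reproduction letter.

**Networks:** A *network* is a memoryless channel with one input and one output at every node, any of which may be trivial. It may assign to each node a nonnegative input cost and a budget per use.

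**Schemes:** A *load* is a finite formal sum $P=\sum_i a_iP^{(i)}$ of problems. Its terms are independent, and term $i$ produces $a_i$ letters per unit time. A *medium* is a finite formal sum $W=\sum_j b_jW^{(j)}$ of independent networks, with term $j$ available $b_j$ times per unit time. Terms of weight zero are omitted.

A scheme uses the networks in a fixed order. All nodes share unlimited randomness that is independent of the sources and the noise. A node's inputs and reproductions are functions of this randomness, its observations, and the outputs it has received so far.

*Definition 2.1 ($P\preceq W$):* We write $P\preceq W$ if, for every $\epsilon>0$ and all large $n$, some scheme for $\lceil a_in\rceil$ letters of each $P^{(i)}$ has the following properties.

- It uses $W^{(j)}$ at most $(1+\epsilon)b_jn$ times. Each node spends on $W^{(j)}$ at most $(1+\epsilon)b_jn$ times its budget.
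- With probability at least $1-\epsilon$, in every term, every member of every audience has average distortion at most $D+\epsilon$.

**Interfaces:** A *class* consists of a set of problems and a set of networks, with all the loads and media formed from them.

*Definition 2.2 (interface and penalty):* An *interface* for a class assigns subsets $\mathcal R(P)$ and $\mathcal C(W)$ of a real vector space to its loads and media, subject to two conditions.

- *Time-sharing.* For all $a,a'\ge0$,
$$a\mathcal R(P)+a'\mathcal R(P')\subseteq\mathcal R(aP+a'P'),\qquad a\,\mathcal C(W)+a'\mathcal C(W')\subseteq\mathcal C(aW+a'W').$$
- *Soundness.* If $\mathcal R(P)\cap\mathcal C(W)\ne\emptyset$, then $P\preceq W$.

Its *dimension* is that of the vector space. It has *penalty* $\gamma\in[1,\infty)$ if
$$P\preceq W\quad\Longrightarrow\quad\mathcal R(P)\cap\mathcal C(\gamma W)\ne\emptyset .$$

Penalty $1$ is an exact separation theorem. Some condition like time-sharing is needed. Without it, one real number could name the medium, and $\mathcal R(P)$ could list the names of the media that work.

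The definition covers every architecture built on finitely many fixed inner services, such as bit pipes, finite-field adders or noisy links. For such an architecture, $\mathcal R(P)$ lists the amounts of service that suffice for $P$, and $\mathcal C(W)$ lists the amounts that $W$ can provide.

**The bit interface:** Suppose $L(\mathcal T)<\infty$, and use one coordinate for each audience of each session. Let $\mathcal C(W)$ be the closed capacity region for independent messages, each sent from a session's observer to all members of one audience.

Let $r(P)$ have coordinates $\sum_i a_iR^{(i)}$, where $R^{(i)}$ is the value of the rate-distortion function for that audience in term $i$. Put $\mathcal R(P)=\{r:r\ge r(P)\}$, which is empty if some level is unattainable. Time-sharing holds by running codes side by side. Soundness holds by concatenating source and channel codes.

## III. $\gamma_{\min}=L(\mathcal T)$: BITS ARE A WORST-CASE OPTIMAL INTERFACE

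*Theorem 3.1:* Let $\mathcal T$ be a pattern and let $1\le\gamma<\infty$. The class of all problems of $\mathcal T$ and all networks on its nodes has a finite-dimensional interface with penalty $\gamma$ if and only if
$$\gamma\ge L(\mathcal T).$$
Whenever this inequality holds, the bit interface has penalty $\gamma$. The statement remains true if networks with costs are excluded.

Proof: There are four steps.

- Bits have penalty $L(\mathcal T)$ when this is finite.
- A finite-dimensional interface confuses two members of any infinite family of feasible pairs.
- For a session with one observer and $L$ audiences, this confusion costs a factor $L$.
- For a session with two observers, it costs more than any constant.

**Step 1: the penalty of bits.** Let $L=L(\mathcal T)<\infty$ and $P\preceq W$. Number the audiences within each session. Let $r^{(j)}$ agree with $r(P)$ on the $j$th audience of every session that has one, and vanish elsewhere. We show that $r^{(j)}\in\mathcal C(W)$ by the reduction of [2], [3], [12].

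Fix $\delta>0$ and a scheme with tolerance $\epsilon$. Consider one source in one term, with law $p$ and block length $N$. Let $R$ be the rate-distortion value of its $j$th audience. If $R=0$ or that audience is absent, supply a dummy source block to the scheme.

Otherwise, use fresh common randomness to draw $2^{\lfloor(1-\delta)RN\rfloor}$ codewords i.i.d. from $p$. The observer supplies the codeword indexed by its message. The supplied blocks have exactly the joint law for which the scheme was designed.

Each audience member looks for the unique codeword whose type is within $\epsilon$ of $p$ and whose distortion from its reproduction is at most $D+\epsilon$. All transmitted words qualify, except with probability $\epsilon+o(1)$. Any other word is independent of the reproduction. By the method of types, it qualifies with probability at most $2^{-N(R_\epsilon-o(1))}$, where
$$R_\epsilon=\min\{I(S;\hat S):\ \|P_S-p\|_1\le\epsilon,\ \mathbb E\,d(S,\hat S)\le D+\epsilon\}.$$
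Compactness gives $R_\epsilon\to R$ as $\epsilon\to0$. The union bound therefore makes $(1-\delta)r^{(j)}$ achievable.

Thus $r^{(j)}\in\mathcal C(W)$. Running the $L$ codes in succession gives $r(P)=\sum_jr^{(j)}\in\mathcal C(\gamma W)$ for every $\gamma\ge L$.

**Step 2: two scales are confused.** Let $P_\ell\preceq W_\ell$ be loads and media indexed by positive integers. Call a medium *$\eta$-small* if it has the form $\sum_u\beta_uW_u$ with $\sum_u\beta_u\le\eta$.

*Lemma 3.2:* Suppose a class containing these pairs has a finite-dimensional interface with penalty $\gamma$. For every $\eta>0$ and every infinite set $\Lambda$ of indices, there are $\ell<\ell'$ in $\Lambda$ and $\eta$-small media $V,V'$ such that
$$P_{\ell'}\preceq\gamma W_\ell+\gamma V, \tag{1}$$
$$P_\ell\preceq\gamma W_{\ell'}+\gamma V'. \tag{2}$$

Proof: Let $k\ge1$ bound the dimension. Take a finite set of more than $\lceil2k/\eta\rceil^k$ indices in $\Lambda$. For each, choose $v_\ell\in\mathcal R(P_\ell)\cap\mathcal C(\gamma W_\ell)$. If all these vectors vanish, soundness proves the claim with $V,V'$ empty.

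Otherwise, choose from them a basis $(v_u)$ of their span whose determinant has the largest absolute value. This is the standard barycentric spanner [18]. By Cramer's rule, every chosen vector has coordinates in $[-1,1]$.

Divide this cube into at most $\lceil2k/\eta\rceil^k$ cells of side at most $\eta/k$. Two indices $\ell<\ell'$ fall in the same cell. Separating the positive and negative coordinates of the difference of their vectors gives
$$v_{\ell'}+\sum_u\alpha_uv_u=v_\ell+\sum_u\beta_uv_u,\qquad \alpha_u,\beta_u\ge0,\qquad\sum_u(\alpha_u+\beta_u)\le\eta .$$
By time-sharing, this vector lies in both $\mathcal R(P_{\ell'}+\sum_u\alpha_uP_u)$ and $\mathcal C(\gamma W_\ell+\gamma\sum_u\beta_uW_u)$. Soundness supplies a scheme. Generating its extra sources from common randomness proves (1). Exchanging the two sides proves (2). ∎

Since $\Lambda$ can be arbitrarily sparse, we may require $\ell$ to be large and $\ell'$ to exceed any prescribed function of $\ell$. In the next two steps, every observation not mentioned is constant and every distortion measure not mentioned is zero.

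**Step 3: one observer and $L$ audiences.** Fix $0<\theta<1/4$ and put $p_j=\theta^{L-j}$ for $j\in[L]$.

In $P_\ell$, the observer sees uniform $\ell$-bit packets at speed $1/\ell$. Audience $j$ allows a fraction $1-p_j$ of the packets to be wrong. In $W_\ell$, the observer sends $\ell$-bit packets at speed $1/\ell$. Each packet reaches audience $j$ with probability $p_j$ and is otherwise erased. The observer has no channel output, and no other node has an input. Uncoded transmission gives $P_\ell\preceq W_\ell$.

The next lemma treats source packets that are much longer than channel packets. It combines the blowing-up method [19] with the entropy bound for priority encoding [20].

*Lemma 3.3:* Let $S=(S_1,\ldots,S_N)$ consist of independent uniform $\lambda$-bit packets. Let $X_1,\ldots,X_m\in\{0,1\}^\ell$ and $M$ be functions of $S$, with $H(M)\le\kappa$. Let $E_j\subseteq[m]$ be independent of $S$ and contain each index independently with probability $p_j$.

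Suppose that for each $j$ a function of $(M,E_j,X_{E_j})$ reproduces at least $(1-\theta)p_jN$ packets correctly with probability at least $1-\theta/2$. If $\theta p_1N\ge1$ and $N+1\le\rho^2m$ with $0<\rho\le1/2$, then
$$m\ell\ \ge\ L(1-4\theta)N\lambda-\frac{L}{p_1}\Big(\kappa+LN+mh(\rho)+\rho m\ell\Big). \tag{3}$$

Proof: Call $s$ good for $j$ if decoder $j$ succeeds with probability at least $1/2$ given $S=s$. By Markov's inequality, $S$ is good for $j$ with probability at least $1-\theta$.

There are only $2^N$ subsets of $[N]$. For good $s$, we can therefore choose a set $A_j(s)$ of size $\lceil(1-\theta)p_jN\rceil\le p_jN$ whose packets are all correct with conditional probability at least $2^{-N-1}$. Let $\mathcal G_j(s)$ be the set of reception patterns for which they are all correct. For other $s$, put $A_j(s)=\emptyset$. Define the following functions of $S$:
$$U_0=(M,A_1,\ldots,A_L),\qquad U_j=(U_{j-1},S_{A_j}).$$

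We first show that receiver $j$ almost determines $S_{A_j}$. Fix a good $s$, and let $\mu$ be the expected Hamming distance from $E_j$ to $\mathcal G_j(s)$. This distance is a 1-Lipschitz function of $m$ independent bits, and it vanishes on $\mathcal G_j(s)$. The bounded-differences inequality [21] gives $2^{-N-1}\le e^{-2\mu^2/m}$, so $\mu\le\rho m$.

Let $E_j'$ be a nearest member of $\mathcal G_j(S)$ when $S$ is good, and let $E_j'=E_j$ otherwise. The set $E_j'\triangle E_j$ has entropy at most $mh(\rho)$. Given both patterns, the packets in $E_j'\setminus E_j$ have entropy at most $\rho m\ell$. With this information we can run decoder $j$ on $E_j'$ and read off $S_{A_j}$. Hence
$$H(U_j\mid U_{j-1},E_j,X_{E_j})\le\Delta,\qquad \Delta=mh(\rho)+\rho m\ell. \tag{4}$$

Next, put $F_j(p)=H(X_E\mid E,U_j)/p$, where $E$ is an independent pattern with inclusion probability $p$. If $B'$ retains each element of a fixed set $B$ independently with probability $t$, the chain rule gives
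$$H(X_{B'}\mid B',U_j)\ge t\sum_{i\in B}H(X_i\mid X_{B\cap[i-1]},U_j)=t\,H(X_B\mid U_j).$$
Thus $F_j$ is nonincreasing in $p$, and $0\le F_j\le m\ell$. Since $E_j$ is independent of $S$, (4) implies
$$\sum_{j=1}^L\frac{H(U_j\mid U_{j-1})-\Delta}{p_j}\le\sum_{j=1}^L\big(F_{j-1}(p_j)-F_j(p_j)\big)\le F_0(p_1)\le m\ell. \tag{5}$$

Finally, $H(S\mid U_j)\le\lambda(N-\mathbb E|A_j|)$, so
$$H(U_j)\ge\lambda\,\mathbb E|A_j|\ge(1-2\theta)p_jN\lambda .$$
On the other hand, $\sum_{i<j}p_i\le2\theta p_j$ gives
$$H(U_{j-1})\le\kappa+LN+2\theta p_jN\lambda .$$
Therefore $H(U_j\mid U_{j-1})\ge(1-4\theta)p_jN\lambda-\kappa-LN$. Substitution in (5) proves (3). ∎

Now suppose a finite-dimensional interface has penalty $\gamma$. Take a scheme for (1), with $\ell'\ge8\ell$ and $\epsilon\le\theta p_1/2$. From each audience select one member other than the observer. Fix the common randomness and the noise of $\gamma V$ at values for which the failure probability is at most $\epsilon$.

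Let $M$ list all inputs to $\gamma V$. It has at most $\kappa=(1+\epsilon)\gamma\eta n$ bits. Padding the channel input if necessary, apply Lemma 3.3 with
$$\lambda=\ell',\qquad N=\lceil n/\ell'\rceil,\qquad m=\lceil(1+\epsilon)\gamma n/\ell\rceil,\qquad\rho=\sqrt{2\ell/\ell'}.$$
Divide by $n$, let $n\to\infty$, and then let $\epsilon\to0$. This gives
$$\gamma\ge L(1-4\theta)-\frac{L}{p_1}\Big(\gamma\eta+\frac L{\ell'}+\gamma h(\rho)+\gamma\rho\Big).$$
Lemma 3.2 makes the last bracket arbitrarily small. Hence $\gamma\ge L(1-4\theta)$ for every $\theta$, and so $\gamma\ge L$.

**Step 4: two observers.** In a session with at least two observers, choose an audience and a member $v$ of it. Choose distinct observers $a$ and $b$ with $a\ne v$. Fix an integer $q\ge2$.

In $P_\ell$, node $a$ observes tables $S_i=(S_i(1),\ldots,S_i(q))$ of independent uniform $\ell$-bit packets. Node $b$ observes independent uniform indices $Z_i\in[q]$. The chosen audience outputs tables, with distortion $\mathbf 1\{\hat S_i(Z_i)\ne S_i(Z_i)\}$ and level zero.

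In $W_\ell$, node $a$ inputs such a table and node $b$ inputs an index. Every node except $a$ receives the selected packet. Both $P_\ell$ and $W_\ell$ run at speed $1/\ell$. Uncoded transmission gives $P_\ell\preceq W_\ell$: a receiver fills its table with the packet it receives, while $a$ can use its own table.

Take a scheme for (2), and fix its common randomness so that it fails with probability at most $\epsilon$. It handles $N=\lceil n/\ell\rceil$ letters and makes $m\le(1+\epsilon)\gamma n/\ell'$ uses of the main channel. Let $M$ list the inputs of $a$ to $\gamma V'$. This takes at most $(1+\epsilon)\gamma\eta qn$ bits.

Write $J_t,Y_t$ for the index and output in the $t$th use of the main channel, and put $T=(M,J^m,Y^m)$. We use an argument of the kind familiar for the index function in communication complexity [22].

All inputs of $a$ are functions of $S$. Given $M$, node $b$ can reproduce the operation of $\gamma V'$ by itself. Thus $J_t$ is a function of $(Z,M,Y^{t-1})$, and the reproduction at $v$ is a function of $(Z,T)$.

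Each event $\{T=\tau\}$ is consequently the intersection of a condition on $S$ and a condition on $Z$. So $S$ and $Z$ remain independent given $T$. Since they are also independent a priori,
$$I(Z;T)\le H(T\mid S)\le m\log q,\qquad I(S;T)\le H(T\mid Z)\le(1+\epsilon)\gamma(1+q\eta)n. \tag{6}$$

Let $e_{i,z}(T)$ be the least error probability in guessing $S_i(z)$ given $T$. By conditional independence, knowing $Z$ does not improve this guess. The expected distortion at $v$ is at most $2\epsilon$, so
$$\frac1N\sum_i\mathbb E\,e_{i,Z_i}(T)\le2\epsilon .$$
Pinsker's inequality and $\sum_iI(Z_i;T)\le I(Z;T)$ let us replace $Z_i$ by an independent uniform index:
$$\bar e=\frac1{Nq}\sum_{i,z}\mathbb E\,e_{i,z}(T)\le2\epsilon+\sqrt{\frac{m\log q}{N}}.$$
Fano's inequality gives $I(S;T)\ge Nq\ell\,(1-\bar e-h(\bar e))$.

Put $\delta=\sqrt{\gamma(\ell/\ell')\log q}$, which we may assume is less than $1/2$. Combining these bounds with (6) and taking limits yields
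$$q\big(1-\delta-h(\delta)\big)\le\gamma(1+q\eta).$$
Both $\delta$ and $\eta$ can be arbitrarily small, so $\gamma\ge q$. As $q$ was arbitrary, no finite penalty is possible. None of the networks in Steps 3 and 4 has costs. This proves Theorem 3.1. ∎

*The converse never examines what the coordinates of the interface mean. It uses only linear dependence among the points at which the two layers meet.*

## IV. BINARY ALPHABETS, LOSSLESS MULTIPLE ACCESS AND EXACT SEPARATION

The alphabets in Section III grow with $\ell$. One might therefore hope to do better by letting the dimension depend on alphabet size. When costs are allowed, this does not help for broadcast or multiple access, because the position of a rare pulse acts as a packet.

**Pulses as packets:** Consider a binary word of length at most $m2^\ell$ with at most $m$ ones. Pad it with zeros and divide it into $m$ frames of length $2^\ell$. The list of frame weights has at most $\binom{2m}{m}\le2^{2m}$ values. Given that list, the word is determined by the offsets of its ones within their frames. These offsets form at most $m$ packets of $\ell$ bits. In particular, the word has a description of at most $3m\ell$ bits.

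*Theorem 4.1 (binary broadcast):* Consider one sender and $L$ receivers, Bernoulli sources, and Hamming distortion at individual levels. Let the networks be broadcast channels with Z-channel marginals and a budget on the input weight. This class has a finite-dimensional interface with penalty $\gamma$ if and only if $\gamma\ge L$.

Proof: Sufficiency is Step 1. For necessity, keep $\theta$ and $p_j$ from Step 3.

Let $P_\ell$ have a Bernoulli$(2^{-\ell})$ source and levels $(1-p_j)2^{-\ell}$. In $W_\ell$, zeros are received correctly, each one reaches receiver $j$ with probability $p_j$, and the weight budget is $2^{-\ell}$. Run both at speed $2^\ell/\ell$. Then $P_\ell\preceq W_\ell$: send the source uncoded, unless its weight exceeds the allowance, in which case send zeros.

Fix an integer $r$ with $2^{-r}\le\theta p_1/4$. Take a scheme for (1), with $\ell>r$, $\ell'\ge8\ell$ and $\epsilon\le2^{-\ell'}\theta p_1/4$. We convert both its channel and its source into packets.

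For the channel, put $m=\lceil(1+\epsilon)\gamma n/\ell\rceil$. Let $X_1,\ldots,X_m$ list the offsets of the ones sent over $\gamma W_\ell$, padded if necessary. Let $M$ contain the frame weights and all inputs to $\gamma V$. Then
$$H(M)\le2m+3(1+\epsilon)\gamma\eta n+O(1).$$
Receiver $j$ can generate its channel outputs from $(M,E_j,X_{E_j})$ and the noise of $\gamma V$.

For the source, put $K=n/\ell'$ and use frames of length $2^{\ell'-r}$. There are at least $2^rK-1$ full frames. Each has weight exactly one with probability at least $2^{-r}(1-2^{-r})$. With probability tending to one, there are therefore at least
$$N=\lceil(1-\theta p_1/2)K\rceil$$
frames of weight one.

Generate a source block from fresh common randomness. Replace the offsets in its first $N$ frames of weight one by independent uniform packets $S_1,\ldots,S_N$ of $\lambda=\ell'-r$ bits. This does not change the law of the source block. Count a shortage of such frames as a failure.

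When the scheme succeeds and $n$ is large, receiver $j$ makes at most $(1-p_j+\theta p_1/2)K$ bit errors. Every incorrectly reproduced frame contains at least one of them. The number of packets it recovers is thus at least
$$N-(1-p_j+\theta p_1/2)K\ge(p_j-\theta p_1)K\ge(1-\theta)p_jN.$$

Fix all randomness other than the packets and the patterns $E_j$ so that the failure probability is at most $\theta/2$. Lemma 3.3, with $\rho=\sqrt{2\ell/\ell'}$, gives in the limit
$$\gamma\ge L(1-4\theta)(1-\theta)\Big(1-\frac r{\ell'}\Big)-\frac L{p_1}\Big(\frac{2\gamma}{\ell}+3\gamma\eta+\frac L{\ell'}+\gamma h(\rho)+\gamma\rho\Big).$$
Lemma 3.2 lets $\eta$, $1/\ell$ and $\ell/\ell'$ tend to zero. Letting $\theta\to0$ afterwards gives $\gamma\ge L$. ∎

Step 4 asked the receiver to compute a function. The next theorem concerns the setting of [5], where it must recover both sources.

*Theorem 4.2 (lossless multiple access):* Two senders observe correlated sources, and a receiver must reproduce both at Hamming distortion level zero over a multiple-access channel without feedback. No finite-dimensional interface has finite penalty for either of the following classes.

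(a) All finite source pairs, and all finite channels without costs.

(b) Binary source pairs, with networks that are either noiseless binary pipes or AND channels with input-weight budgets.

Proof: Fix $0<\theta<1/4$. In both cases, a letter $S_2$ is a copy of $S_1$ with probability $1-\theta$. Otherwise it is drawn independently from the same law. Let $B_1,B_2$ be noiseless binary pipes from the two senders.

In case (a), $S_1$ is a uniform $\ell$-bit packet. The channel $G_\ell$ takes two such packets and outputs their common value if they agree, and an erasure otherwise. Put $s_\ell=1/\ell$.

In case (b), $S_1$ is Bernoulli$(2^{-\ell})$. The channel $G_\ell$ outputs the AND of its inputs and gives each sender budget $2^{-\ell}$. Put $s_\ell=2^\ell/\ell$.

Let $P_\ell$ be the source problem at speed $s_\ell$, and let
$$W_\ell=s_\ell G_\ell+2\theta B_1+2\theta B_2.$$
Send the sources uncoded over $G_\ell$, obtaining $Y$. In (b), a sender whose block is overweight sends zeros, which happens with vanishing probability.

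For $i=1,2$, the entropy $H(S_i\mid Y)$ is at most $\theta\ell$ in (a) and at most $h(\theta2^{-\ell})$ in (b). In either case, $s_\ell H(S_i\mid Y)\le2\theta$ once $\ell\ge\log(e/\theta)$. Slepian-Wolf coding over the pipes then gives $P_\ell\preceq W_\ell$.

For the converse we use the following hypercontractive inequality [23, Ch. 10]. Consider a product of finite probability spaces in each of which every atom has mass at least $\pi$. Let $T_\varrho$ be the averaging operator that retains each coordinate with probability $\varrho$ and otherwise resamples it. If $q>2$ and $0\le\varrho\le(q-1)^{-1/2}\pi^{1/2-1/q}$, then
$$\|T_\varrho f\|_2\le\|f\|_{q/(q-1)}.$$

For $\varrho=\sqrt{1-\theta}$ and $\pi=2^{-\ell}$, the condition holds for some $q>2$. Put $\nu=q/(2q-2)<1$. For any sets $A,B$ and any block length $N$, the probability that $S_1^N\in A$ and $S_2^N\in B$ equals $\langle T_\varrho\mathbf 1_A,T_\varrho\mathbf 1_B\rangle$. The Cauchy-Schwarz and arithmetic-geometric mean inequalities give
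$$\Pr(S_1^N\in A,\ S_2^N\in B)^\nu\le\tfrac12\big(\Pr(S_1^N\in A)+\Pr(S_2^N\in B)\big). \tag{7}$$
This use of hypercontractivity to limit agreement follows [24]. Let $c_\ell=\sup_{0<x\le1}h(x)/x^\nu$. It is finite and depends only on $\ell$ and $\theta$.

Take a scheme for (2) and fix a good value of its common randomness. Let $Y_t$ be the outputs of the main channel $G_{\ell'}$.

In (a), apply (7) to the preimages of each packet value under the two input maps. Summing gives $\sum_y\Pr(Y_t=y)^\nu\le1$, where the sum omits the erasure. Hence $H(Y_t)\le c_\ell+1$, and there are at most $(1+\epsilon)\gamma n/\ell'$ uses.

In (b), (7) gives $H(Y_t)\le c_\ell(\mathbb EX_{1t}+\mathbb EX_{2t})/2$. Each sender's total weight is at most $(1+\epsilon)\gamma n/\ell'$. In both cases, therefore,
$$\sum_tH(Y_t)\le(c_\ell+1)(1+\epsilon)\gamma n/\ell'.$$

The main pipes carry at most $4\theta(1+\epsilon)\gamma n$ bits. The outputs of $\gamma V'$ can be described in $4(1+\epsilon)\gamma\eta n+O(1)$ bits, using the pulse description in (b). The first source has entropy at least $n$. Fano's inequality, followed by $n\to\infty$ and $\epsilon\to0$, gives
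$$1\le\gamma\Big(\frac{c_\ell+1}{\ell'}+4\theta+4\eta\Big).$$
Choose $\Lambda$ so sparse that $(c_\ell+1)/\ell'\le\eta$, and let $\eta\to0$. Then $\gamma\ge1/(4\theta)$ for every $\theta$, which is impossible. ∎

These sharp penalties come from extreme parameters. Exact separation fails even when the parameters lie in an arbitrarily short interval.

*Theorem 4.3 (one dimension per channel):* For $0<t<1/2$, let $P_t$ ask for a fair-bit source at Hamming distortion $t$ at receiver 1 and zero at receiver 2. Let $W_t$ broadcast one bit, through a binary symmetric channel with crossover $t$ to receiver 1 and noiselessly to receiver 2. If a class contains these pairs for all $t$ in a set $\Theta$, every interface for it with penalty $1$ has dimension at least $|\Theta|$.

Proof: Choose $v_t\in\mathcal R(P_t)\cap\mathcal C(W_t)$, and suppose these vectors are linearly dependent. Time-sharing and soundness give nonnegative weights $a,b$, not both zero and with disjoint finite supports, such that
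$$\sum_ta_tP_t\preceq\sum_tb_tW_t,\qquad\sum_tb_tP_t\preceq\sum_ta_tW_t .$$
Receiver 2 forces $\sum_ta_t=\sum_tb_t>0$. By symmetry, assume that the smallest parameter $\tau$ in either support has $a_\tau>0$. Let $\tau'>\tau$ be the smallest parameter with $b_{\tau'}>0$.

Take a scheme for the first relation and fix a good value of its common randomness. Let $X$ be its $m$ input bits and $Y$ the output at receiver 1. Below, $o(n)$ refers to the limit $n\to\infty$ followed by $\epsilon\to0$. Receiver 2 gives $m-H(X)=o(n)$.

Define
$$g(\xi)=1-h\Big(\frac{1-\xi}2\Big)=\frac1{\ln2}\sum_{i\ge1}\frac{\xi^{2i}}{2i(2i-1)}.$$
The series shows that $g(c\xi)\le c^2g(\xi)$ for $0\le c\le1$.

As in [25], [26], introduce a noisy copy $U$ of the source of $P_\tau$. Obtain it by flipping each bit independently with probability $(1-\xi)/2$, where $0<\xi<1$. Data processing and Fano's inequality give
$$I(U;X)\le a_\tau n\,g(\xi)+o(n),\qquad I(U;Y)\ge a_\tau n\,g\big((1-2\tau)\xi\big)-o(n).$$

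Every channel use has crossover at least $\tau'$. Applying the inequality for $g$ to the conditional bias of each $X_i$ gives
$$I(U;Y)\le\sum_i\big(1-H(Y_i\mid X^{i-1},U)\big)\le(1-2\tau')^2\big(m-H(X\mid U)\big).$$
The last bracket equals $I(U;X)+o(n)$. Thus $g((1-2\tau)\xi)\le(1-2\tau')^2g(\xi)$. Letting $\xi\to0$ gives $(1-2\tau)^2\le(1-2\tau')^2$, contradicting $\tau<\tau'$. ∎

## V. CONCLUSION

For point-to-point communication with common randomness, the reductions of [2] show that one rate describes every i.i.d. source with an additive fidelity criterion. Theorem 3.1 identifies how far this extends when all networks are allowed. If each independent source has one observer and one fidelity criterion, bits lose nothing. For every other pattern, no finite list of rates compatible with time-sharing restores exact separation, or even reduces the worst-case loss. The traditional layering is therefore an optimal finite-dimensional one in the worst case.

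Richer interfaces can still give large gains for particular sources and networks. For restricted classes, such as Gaussian sources over Gaussian broadcast channels, we have not determined the best penalty. Nor do we know how fast the dimension must grow to reach a given penalty when alphabets are bounded and there are no costs.
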